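\documentclass{article}
\usepackage[a4paper, margin=3cm, bottom=4cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[colorlinks=true, linkcolor=blue, urlcolor=blue, citecolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\avg}[1]{\langle #1 \rangle}

\title{The entropy power conjecture holds for\\ planar Gaussians conditioned on a cone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
    The entropy power, McKean, and Gaussian completely monotone conjectures are false in general.
    We ask whether a non-Gaussian measure can still satisfy them at every order.
    Call a measure on $\RR^D$ conical if its radius is distributed as that of a standard Gaussian and is independent of its direction; a standard Gaussian conditioned on a cone with apex at the origin is an example.
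    We prove that every conical measure satisfies the entropy power conjecture at all orders if $D \leq 2$, and the McKean conjecture at all orders if $D \leq 4$.
    For each $D \geq 10$, some conical measure violates all three conjectures.
    The main tools are a maximum principle and a partial converse to Wang's lemma on Bell polynomials.
\end{abstract}
\vspace{1em}

We start by recalling the three conjectures, in the notation of \cite{Wan24}.
Given $X_0 \sim \mu_0$ on $\RR^D$ with finite second moment and an independent $G \sim \mathcal{N}(0, I_D)$, the heat flow from $\mu_0$ is $\mu_t = \Law(X_0 + \sqrt{t}\, G)$.
With $H(\mu) = \int \mu \log \mu$ and $I(\mu) = \int \mu \norm{\nabla \log \mu}^2$, set
\begin{equation*}
    y(t) = -\frac{2}{D} H(\mu_t),
    \qquad
    \dot{y}(t) = \frac{I(\mu_t)}{D},
    \qquad
    N(t) = e^{y(t)},
    \qquad
    a_m(t) = \frac{(-1)^{m-1}}{(m-1)!}\, \frac{d^{m-1}}{dt^{m-1}} \dot{y}(t).
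\end{equation*}
Here $\dot y$ is the derivative of $y$, by de Bruijn's identity.
Write $\sigma^2 = \frac1D \operatorname{tr} \operatorname{Cov}(X_0)$ and $\sigma_t^2 = \sigma^2 + t$; the covariance need not be isotropic.
At order $m \geq 1$, the conjectured inequalities are the following.
\begin{itemize}
    \item The entropy power conjecture \cite{Tos15}:
    \begin{equation} \label{eq:EP} \tag{EP}
        \forall t>0,~ (-1)^{m-1} \frac{d^m}{dt^m} N(t) \geq 0.
    \end{equation}
    \item The McKean conjecture \cite[Section~12]{McK66}:
    \begin{equation} \label{eq:McK} \tag{McK}
        \forall t>0,~ a_m(t) \geq \sigma_t^{-2m}.
    \end{equation}
    \item The Gaussian completely monotone conjecture \cite{CG15}:
    \begin{equation} \label{eq:GCM} \tag{GCM}
        \forall t>0,~ a_m(t) \geq 0.
    \end{equation}
\end{itemize}
Wang \cite{Wan24} showed that if a given $\mu_0$ satisfies \eqref{eq:EP} for $m \leq M$, then $a_m \geq a_1^m$ for $m \leq M$. This gives \eqref{eq:McK}, and so \eqref{eq:GCM}, through the Cram\'er--Rao bound $a_1 \geq \sigma_t^{-2}$.

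The known positive results stop at a finite order.
All three inequalities hold for $m \leq 2$ \cite{Cos85}, and \eqref{eq:GCM} holds for $m=3$, $D \leq 4$ and for $m = 4$, $D \leq 2$ \cite{CG15, GYG22}.
For log-concave $\mu_0$ one has \eqref{eq:EP} for $m \leq 3$ \cite{Tos15}, \eqref{eq:McK} for $m \leq 5$ and $D=1$ \cite{ZAG18}, and \eqref{eq:GCM} for $m \leq 5$ \cite{Wan25}.
On the other hand, Gu and Sellke \cite{GS26} disproved \eqref{eq:GCM} for $D=1$ and $m=5$, and it fails at high orders even for log-concave measures, in every dimension \cite{GS26, ZFGW26b}. A counterexample in the plane is given in \cite{ZFGW26a}.

Wang's implication concerns one measure at a time, so the counterexamples leave it intact. But they raise the question of whether it is ever applicable with $M = \infty$:
\emph{does any non-Gaussian measure satisfy \eqref{eq:EP} at all orders?}
We know of no such example in the literature, even for \eqref{eq:GCM}.
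This note provides an infinite-dimensional family of them.

Say that $\mu_0$ is \emph{conical} if $X_0 = R \theta$, where $R$ has the law of $\norm{G}$ and $\theta$ is an independent unit vector with an arbitrary law.
Denoting by $\varphi_s$ the density of $\mathcal{N}(0, s I_D)$, this is the same as asking that the measure $h = \mu_0 / \varphi_1$ be homogeneous: $h(sA) = s^D h(A)$ for all $s>0$ and Borel sets $A$.
In particular, products of conical measures are conical.
The standard Gaussian conditioned on any Borel cone of positive measure with apex $0$ is conical.
Conical measures need not be log-concave, nor even have a density.

\begin{proposition} \label{prop:main}
    If $\mu_0$ is conical and $D \leq 2$, then \eqref{eq:EP} holds for all $m \geq 1$.
    Moreover all the $a_m(t)$ are positive, and
    \begin{equation} \label{eq:roots} \tag{R}
        \forall t>0,~ a_1(t) \leq a_2(t)^{1/2} \leq a_3(t)^{1/3} \leq \cdots
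    \end{equation}
    The same conclusions hold, in any dimension, for the measures obtained from these by dilations, isometries, the heat flow, and finite products.
\end{proposition}

For instance, all three conjectures hold at all orders for the half-normal law, for every skew-normal law (the law of $a \lvert G_1 \rvert + b G_2$ with $G_1, G_2$ independent standard normals), and for the standard Gaussian conditioned on an orthant of $\RR^D$.
For general conical measures, the dimension matters.

\begin{proposition} \label{prop:dim}
    \emph{(i)} If $\mu_0$ is conical and $D \leq 4$, then \eqref{eq:McK} holds for all $m \geq 1$.

    \emph{(ii)} For each $D \geq 10$, there is a conical $\mu_0$ for which \eqref{eq:GCM} fails for some $m$.
\end{proposition}

For conical measures, this leaves open \eqref{eq:EP} when $3 \leq D \leq 9$, and the other two inequalities when $5 \leq D \leq 9$.
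The only computer-assisted input below is the theorem of \cite{GS26}, which is used in (ii) alone.

The idea behind Proposition~\ref{prop:main} is as follows.
For a planar conical measure, the passage from averages over circles to integrals against $\mu_t$ is a Laplace transform.
So an inequality proved on each circle carries information on all time-derivatives at once.
The one we use comes from the computation in Villani's proof of Costa's inequality \cite{Vil00}, which ordinarily gives only the order $m=2$.

\begin{proof}[Proof of Proposition~\ref{prop:main}]
    Let $B_m$ be the complete exponential Bell polynomials, and let $Y_m = -(m-1)!\, a_m(t)$.
    As observed in \cite{Wan24}, Fa\`a di Bruno's formula gives
    \begin{equation*}
        (-1)^{m-1} \frac{d^m}{dt^m} N(t) = -N(t)\, B_m(Y_1, \dots, Y_m).
    \end{equation*}
    By Lemma~\ref{lm:bell} below, it is therefore enough to prove that $a_m > 0$ and that \eqref{eq:roots} holds.

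    Suppose first that $D=2$, and let $g: [0,\infty) \to [0,1]$ be the function given by Lemma~\ref{lm:profile} below.
    Formula \eqref{eq:first} there reads $(1+t)\, \dot y(t) = 1 + \int_0^\infty e^{-tu} g(u)\, du$. Hence $\dot y$ is the Laplace transform of
    \begin{equation*}
        k(u) = e^{-u} \Big( 1 + \int_0^u e^s g(s)\, ds \Big),
        \qquad \text{and so} \qquad
        a_m(t) = \int_0^\infty \frac{u^{m-1}}{(m-1)!}\, e^{-tu}\, k(u)\, du.
    \end{equation*}
    Fix $t$ and $m$. Since $e^{-u} \leq k(u) \leq 1$, we have $a_m(t) = (t+\lambda)^{-m}$ for some $\lambda \in [0,1]$, and in particular $a_m(t)>0$.
    With $g_\lambda(u) = (1-\lambda) e^{-\lambda u}$, the function
    \begin{equation*}
        r(u) = k(u) - e^{-\lambda u} = e^{-u} \int_0^u e^s \big( g(s) - g_\lambda(s) \big)\, ds
    \end{equation*}
    satisfies $\int_0^\infty u^{m-1} e^{-tu} r(u)\, du = 0$, by the choice of $\lambda$.

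    By Lemma~\ref{lm:crossing} below, once $g - g_\lambda$ is positive it stays positive.
    So there is $u_* \in [0,\infty]$ such that $r(u) \leq 0$ for $u < u_*$ and $r(u) \geq 0$ for $u > u_*$.
    We may take $u_*$ finite, because otherwise the vanishing integral forces $r \equiv 0$.
    We conclude as for the classical moment inequalities of reliability theory \cite[Chapter~4]{BP75}:
    \begin{equation*}
        m! \left( a_{m+1}(t) - (t+\lambda)^{-m-1} \right)
        = \int_0^\infty u^m e^{-tu} r(u)\, du
        = \int_0^\infty (u - u_*)\, u^{m-1} e^{-tu} r(u)\, du
        \geq 0.
    \end{equation*}
    That is, $a_{m+1} \geq a_m^{(m+1)/m}$, which is \eqref{eq:roots}.

    If $D=1$, apply this to the conical measure $\mu_0 \otimes \mu_0$, which has the same function $\dot y$ as $\mu_0$.

    Finally, positivity and \eqref{eq:roots} are clearly preserved by isometries and by the heat flow.
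    They are preserved by a dilation of ratio $c>0$, which replaces $a_m(t)$ by $c^{-2m} a_m(t/c^2)$.
    For a product of measures on $\RR^{D_i}$ with coefficients $a_{m,i}$, we have $a_m = \sum_i \frac{D_i}{D} a_{m,i}$, and Jensen's inequality gives
    $a_{m+1} \geq \sum_i \frac{D_i}{D} a_{m,i}^{(m+1)/m} \geq a_m^{(m+1)/m}$.
\end{proof}

Wang's lemma says that if the $B_n$ are nonpositive, then no root $a_n^{1/n}$ is smaller than the first one.
The next lemma is a partial converse.
Under the stronger hypothesis that the sequence $1, a_1, a_2, \dots$ is log-convex, its conclusion also follows from theorems of Hansen \cite{Han88} and Kaluza \cite{Kal28}.

\begin{lemma} \label{lm:bell}
    Let $a_1, \dots, a_M > 0$ satisfy $a_1 \leq a_2^{1/2} \leq \dots \leq a_M^{1/M}$, and let $Y_m = -(m-1)!\, a_m$.
    Then $B_n(Y_1, \dots, Y_n) \leq 0$ for all $1 \leq n \leq M$.
\end{lemma}

\begin{proof}
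    Put $a_m = Y_m = 0$ for $m>M$, and $b_n = B_n(Y_1, \dots, Y_n)/n!$, with $b_0=1$.
    The generating function and the recurrence of the Bell polynomials become
    \begin{equation*}
        \sum_{n \geq 0} b_n z^n = \exp \Big( -\sum_{m \geq 1} \frac{a_m}{m} z^m \Big),
        \qquad \quad
        -n b_n = a_n + \sum_{j=1}^{n-1} b_j\, a_{n-j}.
    \end{equation*}
    Let $1 \leq n \leq M$, and assume inductively that $b_j \leq 0$ for $1 \leq j < n$.
    For $\beta>0$, multiplying each $a_m$ by $\beta^m$ multiplies each $b_j$ by $\beta^j$. So we can assume that $a_n = 1$, and then $a_m \leq 1$ for all $m \leq n$.
    The recurrence gives $-n b_n \geq b_0 + b_1 + \dots + b_{n-1}$.
    This sum is the coefficient of $z^{n-1}$ in
    \begin{equation*}
        \frac{1}{1-z} \exp \Big( -\sum_{m \geq 1} \frac{a_m}{m} z^m \Big)
        = \exp \Big( \sum_{m \geq 1} \frac{1 - a_m}{m} z^m \Big).
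    \end{equation*}
    It is a polynomial with nonnegative coefficients in $1-a_1, \dots, 1-a_{n-1} \geq 0$. Thus $b_n \leq 0$.
\end{proof}

\begin{lemma} \label{lm:profile}
    Let $\mu_0$ be conical and $D \geq 2$. Let $d = D/2$ and $U_t = \norm{G}^2/(2t)$, which has density $t^d u^{d-1} e^{-tu} / \Gamma(d)$.
    There is a smooth function $g: [0,\infty) \to [0,1]$ with $g(0) = 1 - \sigma^2$ such that
    \begin{equation} \label{eq:ode}
        q := u g'' + (d+u)\, g' + g \geq g^2,
    \end{equation}
    and such that for all $t>0$,
    \begin{align}
        (1+t)\, \dot y(t) &= 1 + t^{-1}\, \EE g(U_t), \label{eq:first} \\
        -(1+t)^2\, \dot y'(t) &= 1 + 2 t^{-1}\, \EE g(U_t) + t^{-2}\, \EE q(U_t). \label{eq:second}
    \end{align}
\end{lemma}

\begin{proof}
    With $h = \mu_0/\varphi_1$, define
    \begin{equation*}
        f(w) = (\varphi_1 * h)(w) = e^{-\norm{w}^2/2}\, \EE e^{w \cdot X_0},
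        \qquad \quad
        \psi = \log f.
    \end{equation*}
    These functions are real-analytic on $\RR^D$. We have $f(0) = 1$ and $\nabla \psi(0) = \EE X_0$, and $\nabla^2 \psi + I_D$ is positive semidefinite, being the Hessian of a cumulant generating function.
    As $h$ is homogeneous, $(\varphi_s * h)(x) = f(x/\sqrt{s})$.
    This solves the heat equation, so
    \begin{equation*}
        Lf = 0, \qquad \text{where} \quad L = \Delta + w \cdot \nabla.
    \end{equation*}
    Moreover, integrating the identity
    $\varphi_t(x-z)\, \varphi_1(z) = \varphi_{1+t}(x)\, \varphi_{t/(1+t)} \big( z - \frac{x}{1+t} \big)$
    against $h(dz)$ gives
    \begin{equation} \label{eq:selfsimilar}
        \mu_t(x) = \varphi_{1+t}(x)\, f(w), \qquad \text{where} \quad w = \frac{x}{\sqrt{t(1+t)}}.
    \end{equation}

    For a real-analytic $F$ on $\RR^D$, let $\avg{F}(u)$ be its average over the sphere $\norm{w}^2 = 2u$.
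    This is an even analytic function of the radius, so it is smooth in $u \in [0,\infty)$, and
    \begin{equation*}
        \avg{\Delta F} = 2u \avg{F}'' + 2d \avg{F}',
        \qquad \quad
        \avg{LF} = 2u \avg{F}'' + 2(d+u) \avg{F}'.
    \end{equation*}
    Averaging over rotations turns $\mu_0$ into the standard Gaussian, and so $h$ into the Lebesgue measure.
    Hence $\avg{f} = 1$ and $\avg{\Delta f} = 0$.
    Since $\Delta f = f \Delta \psi + f \norm{\nabla \psi}^2$, we can define
    \begin{equation*}
        g = \frac1D \avg{f \norm{\nabla \psi}^2} = -\frac1D \avg{f \Delta \psi}.
    \end{equation*}
    The first expression shows that $g \geq 0$, and that $g(0) = \norm{\EE X_0}^2/D = 1 - \sigma^2$ because $\EE \norm{X_0}^2 = D$.
    The second shows that $g \leq 1$.

    From $Lf = 0$ we get $L\psi = -\norm{\nabla \psi}^2$, and $L(fF) = f\, (LF + 2 \nabla \psi \cdot \nabla F)$ for any smooth $F$.
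    Using the Hilbert--Schmidt norm for matrices, Bochner's formula for $L$ is
    \begin{equation*}
        L \norm{\nabla \psi}^2 = 2 \norm{\nabla^2 \psi}^2 + 2 \nabla \psi \cdot \nabla L \psi - 2 \norm{\nabla \psi}^2.
    \end{equation*}
    Together these give $L(f \norm{\nabla \psi}^2) = 2 f \norm{\nabla^2 \psi}^2 - 2 f \norm{\nabla \psi}^2$.
    Average this over spheres, and apply the Cauchy--Schwarz inequality twice, recalling that $\avg{f}=1$:
    \begin{equation*}
        q = \frac1D \avg{f \norm{\nabla^2 \psi}^2}
        \geq \frac{1}{D^2} \avg{f (\Delta \psi)^2}
        \geq \frac{1}{D^2} \avg{f \Delta \psi}^2 = g^2.
    \end{equation*}

    It remains to use the classical formulas (see \cite{Vil00})
    \begin{equation*}
        I(\mu_t) = -\int \mu_t\, \Delta \log \mu_t,
        \qquad \quad
        \frac{d}{dt} I(\mu_t) = -\int \mu_t \norm{\nabla^2 \log \mu_t}^2.
    \end{equation*}
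    By \eqref{eq:selfsimilar}, $-(1+t) \nabla^2 \log \mu_t(x) = I_D - t^{-1} \nabla^2 \psi(w)$.
    Also, $w$ has density $\varphi_{1/t} f$ when $x \sim \mu_t$, so that $\int F(w)\, \mu_t(dx) = \EE \avg{fF}(U_t)$.
    Substituting yields \eqref{eq:first} and \eqref{eq:second}.
\end{proof}

\begin{lemma} \label{lm:crossing}
    Let $d \geq 1$, and let $g \geq 0$ be a smooth function on $[0,\infty)$ satisfying \eqref{eq:ode}.
    For $\lambda \in [0,1]$, let $g_\lambda(u) = (1-\lambda) e^{-\lambda u/d}$.
    If $g(u_0) > g_\lambda(u_0)$ for some $u_0 \geq 0$, then $g > g_\lambda$ on $[u_0, \infty)$.
\end{lemma}

\begin{proof}
    The function $g_\lambda$ satisfies the inequality opposite to \eqref{eq:ode}. Indeed, with $\beta = \lambda/d \leq \lambda$,
    \begin{equation*}
        u g_\lambda'' + (d+u)\, g_\lambda' + g_\lambda
        = \big( 1 - \lambda - \beta u (1-\beta) \big)\, g_\lambda
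        \leq (1-\lambda)(1 - \beta u)\, g_\lambda
        \leq g_\lambda^2.
    \end{equation*}
    Subtract this from \eqref{eq:ode} and write $g - g_\lambda = e^{-u} \delta$.
    We obtain $u \delta'' + (d-u) \delta' + (1-d) \delta \geq (g + g_\lambda) \delta$, so
    \begin{equation*}
        \big( u^d e^{-u} \delta' \big)' \geq u^{d-1} e^{-u}\, (d - 1 + g + g_\lambda)\, \delta.
    \end{equation*}
    Let $u_- < u_+$ be the endpoints of the connected component of $\{u \geq 0: \delta(u) > 0\}$ that contains $u_0$.
    On this component, $u^d e^{-u} \delta'$ is nondecreasing.
    It is nonnegative at $u_-$: either $u_- = 0$, or else $\delta(u_-) = 0$ and $\delta'(u_-) \geq 0$.
    So $\delta$ is nondecreasing on the component. It cannot return to $0$, which means that $u_+ = \infty$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dim}(i)]
    For $D \leq 2$, combine \eqref{eq:roots} with the Cram\'er--Rao bound.
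    Let $D \in \{3,4\}$, and take $d, g, q$ as in Lemma~\ref{lm:profile}.
    For functions of $t>0$, write $F_1 \succeq F_2$ if $F_1 - F_2$ is completely monotone.
    Products of completely monotone functions are completely monotone, and our goal is $\dot y \succeq \sigma_t^{-2}$.

    Let $c = 1 - \sigma^2$ and $Z(t) = (1+t)^2 (\dot y(t) - \sigma_t^{-2})$.
    Since $(1+t)^{-2} \succeq 0$, it suffices to show that $Z \succeq 0$.
    We have $Z \geq 0$ by the Cram\'er--Rao bound, so it suffices to show that $-Z' \succeq 0$.
    Now $(1+t)^2 \sigma_t^{-2} = \sigma_t^2 + 2c + c^2 \sigma_t^{-2}$, so \eqref{eq:first} and \eqref{eq:second} give
    \begin{equation*}
        -Z'(t) = t^{-2}\, \EE q(U_t) - c^2 \sigma_t^{-4}.
    \end{equation*}

    We claim that $g \geq g_{\sigma^2}$. This is trivial if $\sigma^2 = 1$.
    Otherwise, for $\lambda \in (\sigma^2, 1]$ we have $g(0) > g_\lambda(0)$, so $g > g_\lambda$ everywhere by Lemma~\ref{lm:crossing}, and we let $\lambda \downarrow \sigma^2$.
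    It follows that $q(u) \geq g(u)^2 \geq c^2 e^{-bu}$, where $b = 2\sigma^2/d$.
    As $d \leq 2$, we have $t^{d-2} \succeq 0$, and therefore
    \begin{equation*}
        t^{-2}\, \EE q(U_t)
        = t^{d-2} \int_0^\infty \frac{u^{d-1}}{\Gamma(d)}\, e^{-tu} q(u)\, du
        \succeq c^2\, t^{d-2} (t+b)^{-d}.
    \end{equation*}
    If $D=4$, the right-hand side equals $c^2 \sigma_t^{-4}$.
    If $D=3$, let $\xi \sim \mathrm{Beta}(\frac32, \frac12)$, so that $b\, \EE \xi = \sigma^2$.
    The convolution formula for Laplace transforms and Jensen's inequality give
    \begin{equation*}
        t^{-1/2} (t+b)^{-3/2}
        = \int_0^\infty e^{-tu}\, u\, \EE e^{-b \xi u}\, du
        \succeq \int_0^\infty e^{-tu}\, u\, e^{-\sigma^2 u}\, du
        = \sigma_t^{-4}.
    \end{equation*}
    In both cases $-Z' \succeq 0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dim}(ii)]
    Write $G = (G_1, G') \in \RR \times \RR^{D-1}$ and $d = D/2 \geq 5$.
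    In our time normalization, \cite[Proposition~1]{GS26} provides a real random variable $S$ with finite support such that
    \begin{equation*}
        J(s) = I \big( \Law(S + \sqrt{s}\, G_1) \big)
        \qquad \text{satisfies} \qquad
        J^{(4)}(2/3) < 0.
    \end{equation*}
    Assume that every conical measure on $\RR^D$ satisfies \eqref{eq:GCM} at all orders. We will deduce that $J''$ is convex, a contradiction.

    Let $\omega$ be uniform on the unit sphere of $\RR^{D-1}$, and take $R, S, \omega, G$ independent.
    For small $\varepsilon > 0$, consider the conical measure $\mu_0^\varepsilon$ with direction
    $\theta = (\varepsilon S, \sqrt{1 - \varepsilon^2 S^2}\, \omega)$.
    Run the heat flow up to time $\varepsilon^2 s$ and divide the first coordinate by $\varepsilon$. This shows that
    $\Phi_\varepsilon(s) := H(\mu^\varepsilon_{\varepsilon^2 s}) + \log \varepsilon$ equals $H(\Law(W_\varepsilon))$, where
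    \begin{equation*}
        W_\varepsilon = \big( RS + \sqrt{s}\, G_1,~ \sqrt{1 - \varepsilon^2 S^2}\, R \omega + \varepsilon \sqrt{s}\, G' \big).
    \end{equation*}

    Fix $s>0$. The vector $R\omega$ has density $p(v) \propto \norm{v} e^{-\norm{v}^2/2}$ on $\RR^{D-1}$.
    Given $S$, and with $\eta = \sqrt{1 - \varepsilon^2 S^2}$, the density of $W_\varepsilon$ at $(z,v)$ is the convolution in $v$ of
    \begin{equation*}
        \eta^{1-D}\, p(v/\eta)\, (2\pi s)^{-1/2} \exp \Big( -\frac{(z - S \norm{v}/\eta)^2}{2s} \Big)
    \end{equation*}
    with $\mathcal{N}(0, \varepsilon^2 s I_{D-1})$.
    Since $S$ takes finitely many values, the density of $W_\varepsilon$ converges pointwise to that of $W_0$ as $\varepsilon \to 0$, and is at most $C e^{-(z^2 + \norm{v}^2)/C}$ with $C$ independent of $\varepsilon$.
    By dominated convergence, $\Phi_\varepsilon(s) \to \Phi(s) := H(\Law(W_0))$.

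    The second component $R\omega$ of $W_0$ determines $R$ and does not depend on $s$.
    So the chain rule for entropy and de Bruijn's identity give
    \begin{equation} \label{eq:mixture}
        -2 \Phi'(s) = \EE \big[ R^{-2} J(s/R^2) \big]
        = \frac{s^{d-1}}{2\Gamma(d)} \int_0^\infty e^{-su}\, u^{d-2} J \Big( \frac{1}{2u} \Big)\, du.
    \end{equation}
    Here the bound $0 \leq J(s) \leq 1/s$ justifies differentiating under the expectation, and we substituted $R^2 = 2su$.
    In particular $\Phi$ is smooth.
    By assumption, the $m$-th finite differences of $\Phi_\varepsilon$ have the sign $(-1)^m$ for each $m \geq 1$, and this passes to the limit.
    Hence $-2\Phi'$ is completely monotone. By Bernstein's theorem, it is the Laplace transform of a locally finite positive measure $\rho$ on $[0,\infty)$.

    Multiply \eqref{eq:mixture} by $s^{1-d}$, which is the Laplace transform of $u^{d-2}/\Gamma(d-1)$.
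    By uniqueness of Laplace transforms, $u^{d-2} J(\frac{1}{2u}) = 2(d-1) \int (u-x)_+^{d-2}\, \rho(dx)$ for all $u>0$. Equivalently,
    \begin{equation*}
        \forall s>0,~ J(s) = 2(d-1) \int (1 - 2xs)_+^{d-2}\, \rho(dx),
    \end{equation*}
    which is the form taken by multiply monotone functions in \cite{Wil56}.
    Since $d - 2 \geq 3$, each function $s \mapsto (1-2xs)_+^{d-2}$ has a convex second derivative.
    Locally in $s$, only a bounded range of $x$ contributes, so we may differentiate twice under the integral. Thus $J''$ is convex.
\end{proof}

\begin{thebibliography}{ZFGW26b}

\bibitem[BP75]{BP75}
R.~E. Barlow and F.~Proschan.
\emph{Statistical Theory of Reliability and Life Testing: Probability Models}.
Holt, Rinehart and Winston, 1975.

\bibitem[CG15]{CG15}
F.~Cheng and Y.~Geng.
Higher order derivatives in Costa's entropy power inequality.
\emph{IEEE Transactions on Information Theory} 61.11 (2015), 5892--5905.

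\bibitem[Cos85]{Cos85}
M.~H.~M. Costa.
A new entropy power inequality.
\emph{IEEE Transactions on Information Theory} 31.6 (1985), 751--760.

\bibitem[GS26]{GS26}
Y.~Gu and M.~Sellke.
A counterexample to the Gaussian completely monotone conjecture.
arXiv:2605.11656 (2026).

\bibitem[GYG22]{GYG22}
L.~Guo, C.-M. Yuan, and X.-S. Gao.
Lower bounds on multivariate higher order derivatives of differential entropy.
\emph{Entropy} 24.8 (2022), 1155.

\bibitem[Han88]{Han88}
B.~G. Hansen.
On log-concave and log-convex infinitely divisible sequences and densities.
\emph{Annals of Probability} 16.4 (1988), 1832--1839.

\bibitem[Kal28]{Kal28}
T.~Kaluza.
\"Uber die Koeffizienten reziproker Potenzreihen.
\emph{Mathematische Zeitschrift} 28 (1928), 161--170.

\bibitem[McK66]{McK66}
H.~P. McKean, Jr.
Speed of approach to equilibrium for Kac's caricature of a Maxwellian gas.
\emph{Archive for Rational Mechanics and Analysis} 21 (1966), 343--367.

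\bibitem[Tos15]{Tos15}
G.~Toscani.
A concavity property for the reciprocal of Fisher information and its consequences on Costa's EPI.
\emph{Physica A} 432 (2015), 35--42.

\bibitem[Vil00]{Vil00}
C.~Villani.
A short proof of the ``concavity of entropy power''.
\emph{IEEE Transactions on Information Theory} 46.4 (2000), 1695--1696.

\bibitem[Wan24]{Wan24}
G.~Wang.
The entropy power conjecture implies the McKean conjecture.
arXiv:2408.07275 (2024).

\bibitem[Wan25]{Wan25}
G.~Wang.
A higher-order Otto calculus approach to the Gaussian completely monotone conjecture.
\emph{IEEE Transactions on Information Theory} 71.12 (2025), 9135--9162.

\bibitem[Wil56]{Wil56}
R.~E. Williamson.
Multiply monotone functions and their Laplace transforms.
\emph{Duke Mathematical Journal} 23 (1956), 189--207.

\bibitem[ZAG18]{ZAG18}
X.~Zhang, V.~Anantharam, and Y.~Geng.
Gaussian optimality for derivatives of differential entropy using linear matrix inequalities.
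\emph{Entropy} 20.3 (2018), 182.

\bibitem[ZFGW26a]{ZFGW26a}
J.~Zou, L.~Fan, J.~Gao, and J.~Wang.
A hexagonal counterexample to log-convexity of Fisher information along the heat flow.
arXiv:2605.18081 (2026).

\bibitem[ZFGW26b]{ZFGW26b}
J.~Zou, L.~Fan, J.~Gao, and J.~Wang.
An explicit family of log-concave counterexamples to the Gaussian completely monotone conjecture.
arXiv:2608.30275 (2026).

\end{thebibliography}

\end{document}
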